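# $SE_2(3)$ based Errors with a Nearly Constant Transition Matrix for Inertial Navigation on a Spherical Earth: Construction and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The right $SE_2(3)$ error removes the specific force from the transition matrix of inertial navigation, and the navigation block becomes constant if gravitation is treated as constant. This paper studies how closely one constant matrix can describe the nine linearized navigation errors over the whole surface of a rotating spherical Earth with central gravitation. The error may be any memoryless error coordinate. Its *defect* is the worst-case norm of the part of the error dynamics that the constant matrix omits. Rates are measured in units of the Schuler frequency and speeds in units of orbital speed, so the Earth rate is $\Omega\approx0.059$.

If the attitude and position errors do not involve the velocity error, a topological obstruction forces a defect of at least $2/3-\Omega$, whatever frame or auxiliary velocity is used. We construct an explicit error that mixes position with velocity and has defect $\sqrt2V$ for inertial speeds up to $V$. It is Lipschitz at the poles, and smooth errors come arbitrarily close to it. For unrestricted IMU readings and $\Omega\le V\to0$, every error has defect at least $(1-o(1))V$. The constant $\sqrt2$ is then optimal among axisymmetric errors. When the defect is measured channel by channel, the optimal constant over all errors is $1$. For parked vehicles the optimum is $\Omega/2+O(\Omega^2)$.

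**Key Words**

$SE_2(3)$ matrix Lie group, inertial navigation, autonomous error, Schuler oscillation, transport rate, hairy ball theorem, lower bound

## 1. Introduction

The definition of the state error decides which quantities appear in the transition matrix of an inertial navigation filter. Scherzinger and Reid removed the specific force by transforming the velocity error [2], and Wang et al. built the state transformation extended Kalman filter (EKF) on the same idea [3]. Barrau and Bonnabel showed that invariant errors of group-affine systems propagate independently of the trajectory [4]. Brossard et al. accommodated the Earth's rotation with an auxiliary velocity [5].

Luo et al. derived left and right $SE_2(3)$ error models in the north-east-down (NED) frame and the earth-centered earth-fixed (ECEF) frame, for several choices of velocity [1]. Their right ECEF model with inertial velocity has a constant navigation block once the gravitational vector is regarded as constant. Chang and Luo established the corresponding log-linear models [6]. More recently, Cui et al. compared the autonomy of $SE_2(3)$ models in three frames and improved it by referring the velocity to inertial space [7]. Hager and Bryne derived models for global navigation and pointed out that group affinity fails when gravity varies [8].

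Each frame leaves a difficulty. In the ECEF frame, the gravity gradient turns with the local vertical and changes the transition matrix by an amount comparable to the Schuler frequency. In the NED frame the gravity gradient is constant, but the transport rate is unbounded near the poles. Transverse frames [9] move the singular points elsewhere. This raises the question of how far the construction of [1] can be improved by further frames, auxiliary vectors or group laws. To our knowledge, no earlier work gives a quantitative bound over all error definitions.

We use the units and the defect described in the abstract, with precise definitions in Sections 2 and 3. Four results are proved.

1. Call an error *separated* if its attitude and position components do not involve the velocity error. The additive, state transformation and $SE_2(3)$ errors have this property. Every separated error has defect at least $2/3-\Omega$, even for parked vehicles (Theorem 1).
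2. An orthogonal transformation of the right $SE_2(3)$ error, depending only on position, has defect $\sqrt2V$ for inertial speeds up to $V$. Its constant matrix is the true transition matrix at the North Pole (Theorem 2).
3. For unrestricted IMU readings and small $V+\Omega$, no error has defect below $(1-o(1))V$. The construction is asymptotically optimal among axisymmetric errors, and a variant is asymptotically optimal among all errors for the channel defect (Theorem 3 and Corollary 1).
4. For parked vehicles, the infimum of the defect is $\Omega/2+O(\Omega^2)$ (Theorem 4).

The construction rests on the classical fact that the complexified tangent bundle of the sphere is trivial. Palmerduca and Qin used this fact to give explicit global polarization bases for photons [10]. Here the Schuler oscillation supplies the complex structure, and the task is to minimize the derivative of the basis. The related topology of the Foucault pendulum is discussed by Delplace and Venaille [11]. State-dependent transformations of a filter's error are an established technique [3, 12].

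All results concern the linearized nine-state error, without sensor biases, at a fixed radius in a central field. The general lower bounds concern constant model matrices and memoryless errors. They do not cover models driven by the specific force, or frames with an additional integrated state such as a wander angle.

Section 2 collects preliminaries, and Section 3 sets up the constant model framework. Section 4 treats separated errors. Section 5 derives the new error, and Section 6 proves the lower bounds for arbitrary errors. Section 7 treats parked vehicles, and Section 8 concludes.

## 2. Preliminaries

Vector norms are Euclidean and matrix norms are operator norms. All constants implied by $O(\cdot)$ are absolute.

### 2.1. Reference Frames and Units

The Earth's radius and gravitational parameter are both set to one. The unit of rate is then the Schuler frequency, about $1.24\times10^{-3}\ \mathrm{s}^{-1}$, and the unit of speed is about $7905$ m/s. The Earth turns at rate $\Omega$ about the axis $e_3$ of the ECEF frame. The gravitational vector is $G(r)=-r/|r|^3$.

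A point $n\in S^2$ has colatitude $\theta$ and longitude $\lambda$. Its south and east unit vectors are $e_\theta$ and $e_\lambda$. We write
$$
Q=[\,e_\theta\ \ e_\lambda\ \ n\,],\qquad R_\lambda=\exp(\lambda\,e_3\times),\qquad P=I-nn^T .
$$
Up to signs, $Q$ is the NED frame. The gravity gradient at $n$ is $\Gamma(n)=3nn^T-I$.

### 2.2. ECEF Navigation Equations and the Right $SE_2(3)$ Error

Following [1], the state $\mathcal X\in SE_2(3)$ consists of the attitude $C=C_b^e$, the inertial velocity $v=v_{ib}^e$ and the position $r=r_{ib}^e$. With gyroscope reading $\omega$ and specific force $f$,
$$
\dot C=C(\omega\times)-\Omega(e_3\times)C,\qquad
\dot v=-\Omega e_3\times v+Cf+G(r),\qquad
\dot r=-\Omega e_3\times r+v. \tag{1}
$$
The estimate $\tilde{\mathcal X}$ obeys the same equations. The right error $\mathcal X\tilde{\mathcal X}^{-1}$ has components $\eta_a=C\tilde C^T$, $\eta_v=v-\eta_a\tilde v$ and $\eta_r=r-\eta_a\tilde r$. Differentiation gives
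$$
\begin{aligned}
\dot\eta_a&=-\Omega[(e_3\times),\eta_a],\\
\dot\eta_v&=-\Omega e_3\times\eta_v+G(r)-\eta_aG(\tilde r),\\
\dot\eta_r&=-\Omega e_3\times\eta_r+\eta_v.
\end{aligned} \tag{2}
$$
Since the field is central, $\eta_aG(\tilde r)=G(r-\eta_r)$. Let $\xi=(\phi,\rho_v,\rho_r)$ be the exponential coordinates of the error. At $\tilde r=n$, the linearization of (2) is
$$
\dot\xi=(A(n)-\Omega L)\xi,\qquad
A(n)=\begin{bmatrix}0&0&0\\0&0&\Gamma(n)\\0&I&0\end{bmatrix},\qquad
L=\operatorname{diag}(e_3\times,e_3\times,e_3\times). \tag{3}
$$
The matrix $A(n)$ preserves the attitude, horizontal and vertical *channels*. Their orthogonal projections are
$$
P_a=\operatorname{diag}(I,0,0),\qquad P_h=\operatorname{diag}(0,P,P),\qquad P_d=\operatorname{diag}(0,nn^T,nn^T).
$$
The eigenvalues on these channels are $0$, the Schuler pair $\pm i$, and the vertical pair $\pm\sqrt2$, as in classical error analysis [13].

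### 2.3. The Vertical Mode and the Schuler Modes

We need to know how these modes respond to a real perturbation $E$ with $\|E\|\le\gamma<2/3$. Define the isometries
$$
j_1y=(0,\sqrt2y,y)/\sqrt3,\qquad j_2y=(0,y,\sqrt2y)/\sqrt3 .
$$
Then $j_1n$ and $j_2n$ are right and left eigenvectors of $A=A(n)$ for the eigenvalue $\sqrt2$.

On the attitude and horizontal channels $A$ is skew-symmetric, so there $|(A-\nu)x|\ge|\operatorname{Re}\nu|\,|x|$. On the vertical channel it equals $A_d=\begin{bmatrix}0&2\\1&0\end{bmatrix}$. For $\nu=2/3+it$, the Hermitian matrix
$$
(A_d-\nu)^*(A_d-\nu)-\tfrac49I
$$
has positive trace and determinant $t^4+4t^2$, so it is positive semidefinite. Hence no matrix $A-sE$ with $0\le s\le1$ has an eigenvalue on the line $\operatorname{Re}\nu=2/3$. Counting multiplicity, $A-E$ therefore has exactly one eigenvalue $\sigma$ to the right of this line. It is real and simple.

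Suppose now that $\gamma\le1/3$. The least singular value of $A-\sigma$ is at most $\gamma<\sigma$, so it comes from the vertical channel and equals $|3/2-\sqrt{\sigma^2+1/4}|$. This gives $\sigma>1$.

Write a unit right eigenvector of $A-E$ as $u=x+c_1j_1n+c_2b$. Here $x$ lies in the attitude and horizontal channels, and $b=(0,n,-\sqrt2n)/\sqrt3$. The three terms are orthogonal and $A^Tb=-\sqrt2b$, so
$$
\gamma^2\ge|(A-\sigma)u|^2\ge\sigma^2|x|^2+(\sigma+\sqrt2)^2c_2^2\ge|x|^2+c_2^2 .
$$
Interchanging velocity and position turns $A$ into $A^T$, so the same estimate applies to the left eigenvector. We have proved the following.

**Lemma 1.** *If $\|E\|\le\gamma<2/3$, then $A(n)-E$ has exactly one eigenvalue with real part at least $2/3$. It is real, simple and larger than $2/3$. If $\gamma\le1/3$, its right and left eigenlines make angles at most $\arcsin\gamma$ with $j_1n$ and $j_2n$, respectively.*

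For the Schuler modes, define the isometry $\iota y=(0,iy,y)/\sqrt2$ from $\mathbb C^3$ to $\mathbb C^9$. The spectral projection of $A(n)$ for the eigenvalue $i$ is the orthogonal projection $\Pi_n=\iota P\iota^*$. It has rank two, and $\Pi_n+\overline{\Pi}_n=P_h$.

The resolvent of $A(n)$ is uniformly bounded on the circle $|\nu-i|=1/2$. By the contour integral formula, for small $\gamma$ the spectral projection of $A(n)-E$ for the enclosed disc has rank two and equals
$$
\Pi_n+O(\gamma). \tag{4}
$$

### 2.4. Topology of the Sphere

Three standard facts are used [14, 15].

- **(T1)** The pullback of $TS^2$ by a continuous map $g:S^2\to S^2$ has Euler number $2\deg g$. It is therefore trivial only if $\deg g=0$.
- **(T2)** The complex line bundle $\mathcal L_n=\{y\in T_nS^2\otimes\mathbb C:n\times y=iy\}$ has Chern number $\pm2$. The pullback of the tautological line bundle by $g:S^2\to\mathbb{CP}^1$ has Chern number $-\deg g$.
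- **(T3)** A continuous odd map $S^2\to S^2$ has odd degree (Borsuk).

## 3. Constant Model Framework for Inertial Navigation Errors

### 3.1. Error Definitions and the Defect

A local error coordinate formed from $\mathcal X$ and $\tilde{\mathcal X}$ has an expansion $M(\tilde{\mathcal X})\xi+o(|\xi|)$, and only $M$ affects its linearized dynamics. Accordingly, an *error definition* is any continuously differentiable function $M$ of the estimated state, with values in $GL_9(\mathbb R)$, defined near the states under consideration. No group structure or bound on the conditioning is assumed. Tildes are omitted from now on.

The transition matrix of this error is $F=(\dot M+M(A-\Omega L))M^{-1}$, where $\dot M$ is computed from (1). For a constant real *model matrix* $F_0$, the *residual* is
$$
N=M^{-1}(F-F_0)M=A(n)-\Omega L+M^{-1}\dot M-M^{-1}F_0M. \tag{5}
$$
Starting from an error $\xi$, the true linearized error and the model's prediction separate at the rate $N\xi$. This rate is always expressed in the coordinates of (3), so it cannot be reduced by rescaling the error.

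We consider three operating sets. Each contains all positions $n\in S^2$ and all attitudes.

- $\mathcal P$ consists of parked vehicles: $v=\Omega e_3\times n$, with the IMU readings that keep the state constant.
- $\mathcal I(V)$, for $V>0$ and $V\ge\Omega$, allows inertial speeds $|v|\le V$ and all IMU readings.
- $\mathcal G(V)$, for $V>0$, allows ground speeds $|v-\Omega e_3\times n|\le V$ and all IMU readings.

Both $\mathcal I(V)$ and $\mathcal G(V)$ contain $\mathcal P$, and $\mathcal G(V)\subset\mathcal I(\Omega+V)$. On a given set, define
$$
\delta=\sup\|N\|,\qquad \delta_{kl}=\sup\|P_kNP_l\|,\qquad \delta_{\rm ch}=\max_{k,l\in\{a,h,d\}}\delta_{kl}.
$$
We call $\delta$ the *defect* and $\delta_{\rm ch}$ the *channel defect*. They satisfy $\delta_{\rm ch}\le\delta\le3\delta_{\rm ch}$. From here on, $\gamma=\delta+\Omega$.

**Remark 1.** For the right ECEF error, $M=I$. The velocity–position block of $N$ is then $\Gamma(n)$ minus a constant. Since $\|\Gamma(n)-\Gamma(n')\|=3$ for $n\perp n'$, the defect is at least $3/2$.

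For the left ECEF error, $M=\mathrm{Ad}_{\mathcal X}^{-1}$. The same block has the same form at $C=I$, $v=0$ and a fixed IMU reading. Its defect on $\mathcal I(V)$ is thus at least $3/2$, even if its model matrix is allowed to depend on the IMU readings.

### 3.2. Reduction to the Sphere

Let $M(n)$ and $N(n)$ denote the values at the parked state with $C=I$. There $\dot M=0$, and (5) gives
$$
K(n):=M(n)^{-1}F_0M(n)=A(n)-\Omega L-N(n),\qquad \|K(n)-A(n)\|\le\gamma. \tag{6}
$$
For a tangent vector $w$ at $n$, put $B_n(w)=M(n)^{-1}dM_n(w)$.

Suppose that the defect on $\mathcal I(V)$ or $\mathcal G(V)$ is finite. The residual is affine in $(\omega,f)$, so its linear part must vanish. By (1), the derivatives of $M$ with respect to attitude and velocity then vanish on the operating set. Since $SO(3)$ and the velocity ball are connected, $M$ equals $M(n)$ throughout that set.

Let $v_0$ be the center of the velocity ball, let $w$ be a unit tangent vector, and let $0<t<V$. The velocities $v_0\pm tw$ are interior to the ball, and for both of them $\dot r$ is tangent to the sphere. Hence $M^{-1}\dot M=B_n(\dot r)$ at both, and the two residuals differ by $2tB_n(w)$. Letting $t\to V$ gives the next lemma.

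**Lemma 2.** *If the defect on $\mathcal I(V)$ or $\mathcal G(V)$ is finite, then $M$ depends only on $n$ on that set, and*
$$
\|B_n(w)\|\le\frac{\delta}{V}|w|,\qquad \|P_kB_n(w)P_l\|\le\frac{\delta_{kl}}V|w|. \tag{7}
$$

We call an error *axisymmetric* if a shift of longitude acts on it by a linear change of coordinates that is the same everywhere. Precisely, there is a constant matrix $Z$ such that
$$
M(R_\psi n)e^{\psi L}=e^{\psi Z}M(n)\qquad\text{for all }n,\psi.
$$
The right ECEF error is axisymmetric with $Z=L$. Differentiating the condition at $\psi=0$ gives
$$
B_n(e_3\times n)+L=M(n)^{-1}ZM(n). \tag{8}
$$

**Remark 2.** For a field $G$ that is not central, linearizing (2) adds
$$
\big[\,(G\times)-\nabla G\,(n\times)\quad\ 0\quad\ \nabla G-\Gamma(n)\,\big]
$$
to the velocity row of (3). By (5), the defect of every pair $(M,F_0)$ changes by at most the supremum of the norm of this row.

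## 4. Lower Bound for Separated Error Definitions

An error is *separated* if the blocks $M_{\phi v}$ and $M_{rv}$ vanish. A pure velocity perturbation then changes only the three velocity coordinates, and $M_{vv}$ is invertible. Resolving the errors in a position-dependent frame, introducing an auxiliary velocity, and passing between left and right $SE_2(3)$ errors all preserve this property.

Suppose that a separated error has $\gamma<2/3$ on $\mathcal P$. By (6), Lemma 1 applies to
$$
K_s(n)=A(n)+s\big(K(n)-A(n)\big),\qquad 0\le s\le1.
$$
The left eigenline for its eigenvalue $\sigma>2/3$ depends continuously on $(n,s)$. Since $S^2\times[0,1]$ is simply connected, we can choose a continuous unit eigenvector $\ell=(\ell_\phi,\ell_v,\ell_r)$ with $\ell(n,0)=j_2n$.

The component $\ell_v$ never vanishes. If it did, $A^T\ell=(0,\ell_r,0)$ would be orthogonal to $\ell$, and
$$
\gamma\ge|(A^T-\sigma)\ell|\ge\sigma>2/3 .
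$$
Consequently $g(n)=\ell_v(n,1)/|\ell_v(n,1)|$ is homotopic to the identity and has degree one.

On the other hand, $\ell(n,1)$ is a nonzero multiple of $M(n)^T\ell^0$, where $\ell^0$ is a fixed left eigenvector of $F_0$. Because the error is separated, $g(n)$ is parallel to $M_{vv}(n)^T\ell^0_v$. Complete $\ell^0_v$ to a basis $\ell^0_v,b_2,b_3$ of $\mathbb R^3$. The projections of $M_{vv}(n)^Tb_2$ and $M_{vv}(n)^Tb_3$ onto $g(n)^\perp$ form a continuous frame of $g^*TS^2$. By (T1), $\deg g=0$, which is a contradiction.

**Theorem 1.** *For every separated error definition and every constant model matrix, the defect on $\mathcal P$ satisfies*
$$
\delta\ge\tfrac23-\Omega .
$$
*The same bound therefore holds on $\mathcal I(V)$ and $\mathcal G(V)$.*

**Remark 3.** On $\mathcal I(V)$ or $\mathcal G(V)$, the bound cannot be avoided by leaving the error undefined at finitely many positions, as the NED and transverse frames do. If the defect elsewhere is finite, (7) holds elsewhere. Removing finitely many points does not change distances on the sphere, so Gronwall's inequality makes $M$ and $M^{-1}$ bounded and Lipschitz. They extend continuously to the missing points, and (6) extends with them. The proof above needs only continuity.

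## 5. $SE_2(3)$ based Error with Mixed Position and Velocity

### 5.1. Definition of the Error

By Theorem 1, the velocity error must be allowed to enter the other coordinates. We combine position and velocity into the complex vector
$$
z=\rho_r+i\rho_v\in\mathbb C^3 .
$$
In this notation, $A(n)$ acts by
$$
z\longmapsto\rho_v+i\Gamma(n)\rho_r=-iz+3i\,n\operatorname{Re}(n^Tz). \tag{9}
$$
Let $U(n)$ be any unitary matrix with $U(n)e_3=n$, and define
$$
M(n):(\phi,z)\longmapsto(\phi,U(n)^*z). \tag{10}
$$
This is an orthogonal transformation of $\mathbb R^9$. Off the sphere we set $n=r/|r|$. Since $U^*n=e_3$ and $n^TU=e_3^T$, equation (9) gives
$$
M(n)A(n)M(n)^{-1}=A(e_3). \tag{11}
$$

A real $U$ would be a local-level frame, which cannot be continuous on the whole sphere. Complex phases remove this restriction. Put
$$
U=QDR_\lambda^T,\qquad D=\operatorname{diag}\big(e^{i\alpha(\theta)},e^{i\beta(\theta)},1\big), \tag{12}
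$$
where $\beta-\alpha$ equals $0$ at $\theta=0$ and $\pi$ at $\theta=\pi$. At the two poles, (12) becomes $e^{i\beta}(I-e_3e_3^T)\pm e_3e_3^T$. This does not depend on $\lambda$, so $U$ is continuous. Moreover $U(R_\psi n)=R_\psi U(n)R_\psi^T$, so (10) is axisymmetric with $Z=L$.

The *mixed error* is the choice $(\alpha,\beta)=(0,\theta)$, and the *balanced mixed error* is the choice $(\alpha,\beta)=(-\theta/2,\theta/2)$. With $m=e_3\times n$, the first has the Cartesian form
$$
U=n_3I+(m\times)+i\,\frac{mm^T}{|m|},
$$
where the last term is zero at the poles. Its position and velocity components are
$$
\begin{aligned}
\rho_r'&=(n_3I-m\times)\rho_r+\frac{mm^T}{|m|}\rho_v,\\
\rho_v'&=(n_3I-m\times)\rho_v-\frac{mm^T}{|m|}\rho_r.
\end{aligned} \tag{13}
$$
Apart from a change of axes, (13) rotates the east position error and the east velocity error into each other through an angle equal to the colatitude.

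### 5.2. Error State Dynamical Equations

Consider any axisymmetric $M$ that depends only on $n$, and choose $F_0=A(e_3)-\Omega Z$. Since $\dot n=Pv-\Omega e_3\times n$, substituting (8) into (5) cancels every Earth rate term:
$$
N=A(n)-M^{-1}A(e_3)M+B_n(Pv). \tag{14}
$$
For (10), the first two terms cancel by (11). The remaining term is zero on $\phi$ and acts on $z$ as $-dU(Pv)\,U^*$.

Away from the poles, put $p=e_\theta^Tv$ and $q=e_\lambda^Tv$. Evaluated on $Pv$, we have $d\theta=p$ and $\sin\theta\,d\lambda=q$. The local-level frame satisfies
$$
Q^TdQ=\begin{bmatrix}0&-\cos\theta\,d\lambda&p\\ \cos\theta\,d\lambda&0&q\\-p&-q&0\end{bmatrix}. \tag{15}
$$
Differentiating (12) gives $dU\,U^*=QSQ^T$, where
$$
S=Q^TdQ+dD\,D^*-D(e_3\times)D^*\,d\lambda .
$$
For both mixed errors $\beta-\alpha=\theta$. Thus $S_{12}=(e^{-i\theta}-\cos\theta)d\lambda=-iq$ and $S_{21}=(\cos\theta-e^{i\theta})d\lambda=-iq$. The singular term of (15) has cancelled, leaving
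$$
S=\begin{bmatrix}i\alpha'p&-iq&p\\-iq&i\beta'p&q\\-p&-q&0\end{bmatrix}. \tag{16}
$$
In particular $dU$ is bounded, so $U$ is Lipschitz on the sphere.

For the mixed error, the skew-Hermitian matrix $S$ has characteristic polynomial
$$
(\nu-ip)(\nu^2+p^2+2q^2).
$$
Hence
$$
\|N\|=\sqrt{p^2+2q^2}\le\sqrt2\,|v|. \tag{17}
$$
For the balanced mixed error, the only nonzero channel blocks have norms
$$
\|P_hNP_h\|=\sqrt{p^2/4+q^2},\qquad \|P_hNP_d\|=\|P_dNP_h\|=\sqrt{p^2+q^2}. \tag{18}
$$

It remains to obtain differentiability at the poles. Let $\chi$ be a smooth, conjugation-invariant probability density on $SO(3)$ supported near the identity, and set
$$
M_\chi(n)=\int M(On)\chi(O)\,dO .
$$
This function is smooth and axisymmetric with $Z=L$. As the support shrinks, it converges uniformly to $M$ and is eventually invertible. Since $M$ is Lipschitz,
$$
M_\chi^{-1}dM_\chi(w)=\int B_{On}(Ow)\chi(O)\,dO+o(1)|w|
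$$
uniformly. Also $P_k(On)=P_k(n)+o(1)$ on the support. By (14), the bounds $\sqrt2V$ and $V$ implied by (17) and (18) hold for $M_\chi$ up to $o(1)$.

**Theorem 2.** *Let $F_0=A(e_3)-\Omega L$. The two mixed errors are orthogonal, axisymmetric, Lipschitz on $S^2$ and smooth away from the poles. For all attitudes and IMU readings, their residuals away from the poles satisfy (17) and (18), respectively. For every $\kappa>0$, there are smooth axisymmetric error definitions whose defects on $\mathcal I(V)$ satisfy, respectively,*
$$
\delta\le\sqrt2V+\kappa\qquad\text{and}\qquad\delta_{\rm ch}\le V+\kappa .
$$

**Remark 4.** Resolving $\rho_v$ and $\rho_r$ in the NED frame corresponds to $M=\operatorname{diag}(I,Q^T,Q^T)$. Equations (14) and (15) then give $\|N\|=\sqrt{p^2+q^2/\sin^2\theta}$. The NED residual is smaller than (17) at low latitudes and unbounded near the poles. The mixed error has everywhere the residual norm that the NED error has at latitude $45^\circ$.

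**Remark 5.** In a filter, the noise matrix of the right $SE_2(3)$ error is multiplied by $M$ on the left, and its measurement matrix by $M^T$ on the right. Since (10) is orthogonal, the covariance keeps its eigenvalues. Theorem 2 concerns the accuracy of a constant transition matrix. It claims no gain in estimation accuracy over a filter that evaluates (3) at every step.

## 6. Lower Bounds for Arbitrary Error Definitions

In this section the operating set is $\mathcal I(V)$ or $\mathcal G(V)$. In Sections 6.1–6.3 we assume $\delta\le3V$ and $\gamma\le1/3$, so that $\|B_n(w)\|\le3|w|$ by Lemma 2. In estimates containing $O(\gamma)$, we take $\gamma$ below a small absolute constant.

### 6.1. Coupling between the Horizontal and Vertical Channels

By (6) and Lemma 1, $F_0$ has a real eigenvector $u^0$ for its unique eigenvalue larger than $2/3$. Let $u(n)$ be the unit vector in the direction of $M(n)^{-1}u^0$. Since the sphere is connected, the sign of $u^0$ can be chosen so that
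$$
\langle u(n),j_1n\rangle\ge\sqrt{1-\gamma^2}\qquad\text{for all }n .
$$
Follow a great circle $n(s)$ at unit speed, with $w=n'$ and $w'=-n$. Writing $B=B_n(w)$, we have $u'=-Bu+\langle u,Bu\rangle u$, so $|u'|\le\delta/V$. Integration by parts gives
$$
\oint\langle u',j_1w\rangle\,ds=\oint\langle u,j_1n\rangle\,ds\ge2\pi\sqrt{1-\gamma^2}. \tag{19}
$$
Therefore
$$
\delta\ge V\sqrt{1-\gamma^2}. \tag{20}
$$

The same identity locates the residual. We have $u=j_1n+O(\gamma)$, with $j_1n$ vertical and $j_1w$ horizontal. Thus
$$
\langle u',j_1w\rangle=-\langle Bj_1n,j_1w\rangle+O(\gamma)\le\delta_{hd}/V+O(\gamma).
$$
The unit left eigenvector $\ell(n)$, obtained by normalizing $M(n)^T\ell^0$, satisfies $\ell'=B^T\ell-\langle\ell,B^T\ell\rangle\ell$. It obeys (19) with $j_2$ in place of $j_1$, and
$$
\langle\ell',j_2w\rangle=\langle j_2n,Bj_2w\rangle+O(\gamma)\le\delta_{dh}/V+O(\gamma).
$$
Consequently
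$$
\min(\delta_{hd},\delta_{dh})\ge V(1-O(\gamma)). \tag{21}
$$

### 6.2. The Horizontal Channel

Near any one point, a level frame can be chosen whose rate of turn about the vertical is as small as desired. We show that this is impossible globally, even for complex frames that are not unitary.

For a complex tangent field $y$, write $\nabla_wy=P\,dy(w)$. Let $Y(n):\mathbb C^2\to T_nS^2\otimes\mathbb C$ be a continuously differentiable family of complex-linear isomorphisms. Suppose that
$$
|\nabla_w(Y\zeta)|\le b\,|w|\,|Y\zeta|\qquad\text{for all }n,\ w\text{ and }\zeta\in\mathbb C^2. \tag{22}
$$
By (T2), the map $g(n)=Y(n)^{-1}\mathcal L_n\in\mathbb{CP}^1$ has degree $\pm2$. Identify $\mathbb{CP}^1$ with the unit sphere in $\mathbb R^3$. If $g(n)\ne g(-n)$ for all $n$, normalizing $g(n)-sg(-n)$ for $0\le s\le1$ would deform $g$ into an odd map. This contradicts (T3), so $g(n)=g(-n)$ for some $n$.

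Choose $\zeta\ne0$ on this common line and put $y=Y\zeta$. The field $y$ vanishes nowhere, with $y(n)\in\mathcal L_n$ and $y(-n)\in\mathcal L_{-n}$.

Consider the half great circle from $n$ to $-n$ with initial direction $w$. Parallel transport along it is the reflection of $n^\perp$ that reverses $w$, and it maps $\mathcal L_n$ to $\mathcal L_{-n}$. Turning $w$ through an angle $\psi$ multiplies this map of lines by $e^{\pm2i\psi}$. For some choice of $w$, therefore, $y(-n)$ is a negative real multiple of the parallel transport of $y(n)$.

In a parallel frame along that half circle, $y/|y|$ travels between antipodal points of the unit sphere of $\mathbb C^2$. Its path has length at least $\pi$. By (22), the length is at most $b\pi$.

**Lemma 3.** *Every global complex frame satisfying (22) has $b\ge1$.*

**Remark 6.** The antipodal step is adapted from the classical argument that a self-map of the sphere with nonzero even degree has Lipschitz constant at least two; see Olivier [16].

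We now extract such a frame from an arbitrary error definition. Let $W\subset\mathbb C^9$ be the spectral subspace of $F_0$ for the disc $|\nu-i|<1/2$. By (4) and (6), it has dimension two, and $M(n)^{-1}W$ is the corresponding subspace of $K(n)$. For $\zeta\in W$, put
$$
x=M(n)^{-1}\zeta,\qquad y=Y(n)\zeta:=P\iota^*x .
$$
Equation (4) gives $x=\iota y+O(\gamma)|x|$. Hence $Y(n)$ is an isomorphism and $|x|=(1+O(\gamma))|y|$.

For a unit tangent vector $w$, we have $P\,dP(w)=-wn^T$ and $dx(w)=-B_n(w)x$. Since $n^Ty=0$,
$$
\nabla_wy=-w\,n^T\iota^*x-P\iota^*B_n(w)x=-P\iota^*B_n(w)\iota y+O(\gamma)|y| .
$$
Here $\iota y=P_h\iota y$ and $P\iota^*=P\iota^*P_h$. By (7), condition (22) holds with $b=\delta_{hh}/V+O(\gamma)$. Lemma 3 yields
$$
\delta_{hh}\ge V(1-O(\gamma)). \tag{23}
$$

### 6.3. Axisymmetric Error Definitions

For an axisymmetric error, the contributions found in Sections 6.1 and 6.2 must occur together on the equator. Fix an equatorial point $n$ and put
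$$
T=M(n)^{-1}M(e_3),\qquad Z_n=M(n)^{-1}ZM(n).
$$
Integrating (7) along a meridian gives $\|T\|,\|T^{-1}\|\le e^{3\pi/2}$. At the pole, (8) reads $M(e_3)^{-1}ZM(e_3)=L$, so $Z_n=TLT^{-1}$.

We also have $K(n)=TK(e_3)T^{-1}$. Applying (4) and its complex conjugate at both points gives
$$
P_h(n)=TP_h(e_3)T^{-1}+O(\gamma).
$$
The matrix $L$ commutes with $P_h(e_3)$, and $L^2P_h(e_3)=-P_h(e_3)$. It follows that
$$
[Z_n,P_h(n)]=O(\gamma),\qquad Z_n^2P_h(n)=-P_h(n)+O(\gamma). \tag{24}
$$

Take the horizontal unit vector $x=(0,0,e_3\times n)$. Then $Lx=-L^Tx=(0,0,-n)$ is a vertical unit vector. By (8), $B:=B_n(e_3\times n)=Z_n-L$. The first relation in (24) gives
$$
|Bx|^2=|Z_nx|^2+1+O(\gamma),\qquad |B^Tx|^2=|Z_n^Tx|^2+1+O(\gamma).
$$
The second gives $|Z_nx|\,|Z_n^Tx|\ge|\langle x,Z_n^2x\rangle|=1+O(\gamma)$. Thus $\|B\|^2\ge2-O(\gamma)$, and (7) implies
$$
\delta\ge V(\sqrt2-O(\gamma)). \tag{25}
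$$

### 6.4. The Optimal Defect

If $\delta\le V$, then $\gamma\le V+\Omega$ in (20). If $\delta\le3V$, then $\gamma\le3(V+\Omega)$ in (21), (23) and (25). For larger $\delta$, parts (a) and (c) below are immediate. The smallness assumption on $\gamma$ is absorbed by enlarging the constant $c$.

**Theorem 3.** *There is an absolute constant $c$ such that, on $\mathcal I(V)$ or $\mathcal G(V)$, the following hold for every error definition and every constant model matrix.*

*(a) If $V+\Omega\le1/3$, then $\delta\ge V\sqrt{1-(V+\Omega)^2}$.*

*(b) If $\delta\le3V$, then each of $\delta_{hh}$, $\delta_{hd}$ and $\delta_{dh}$ is at least $V(1-c(V+\Omega))$.*

*(c) If the error is axisymmetric, then $\delta\ge V(\sqrt2-c(V+\Omega))$.*

Since $\delta_{\rm ch}\le V$ implies $\delta\le3V$, part (b) bounds the channel defect of every error. Together with Theorem 2, this identifies the optimal values.

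**Corollary 1.** *On $\mathcal I(V)$, as $V\to0$ uniformly in $0\le\Omega\le V$, the infima over error definitions and constant model matrices satisfy*
$$
\inf\delta_{\rm ch}=V+O(V^2),\qquad
\inf_{\rm axisymmetric}\delta=\sqrt2V+O(V^2),\qquad
V-O(V^3)\le\inf\delta\le\sqrt2V .
$$

**Remark 7.** For the Earth, $\Omega\approx0.0588$. The choice $V=0.0905$ covers ground speeds up to 250 m/s. The explicit bounds on $\mathcal I(V)$ are as follows.

| Error definition | Defect $\delta$ | Source |
|---|---|---|
| Left or right $SE_2(3)$ error of the state in (1) | at least $1.5$ | Remark 1 |
| Any separated error | at least $0.60$ | Theorem 1 |
| Mixed error (13), or a close smooth version | at most $0.13$ | Theorem 2 |
| Any error | at least $0.089$ | Theorem 3(a) |

## 7. Modified Error for Parked Vehicles

The bounds of Section 6 on $\mathcal G(V)$ vanish with the ground speed. The Earth's rotation leaves a separate limit, because the Foucault splitting of the Schuler frequency depends on latitude. In this section $\Omega>0$ is small.

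### 7.1. The Lower Bound

We may assume $\delta\le\Omega$, so that $\gamma\le2\Omega$. Fix an eigenvalue $\nu$ of $F_0$ with $|\nu-i|<1/2$, and let $x$ be a corresponding unit eigenvector of $K(n)$. By (4), $x=\Pi_nx+O(\Omega)$. Applying $\Pi_n$ to $(K(n)-\nu)x=0$ gives
$$
(i-\nu-\Omega\Pi_nL\Pi_n)\Pi_nx=\Pi_nN(n)x+O(\Omega^2).
$$
On the range of $\Pi_n$, the operator $\Pi_nL\Pi_n$ is unitarily equivalent to $P(e_3\times)P=n_3(n\times)$ acting on $T_nS^2\otimes\mathbb C$. It is normal, with eigenvalues $\pm in_3$. Therefore
$$
\operatorname{dist}\big(\nu,\{i+i\Omega n_3,\ i-i\Omega n_3\}\big)\le\delta+O(\Omega^2).
$$
The same $\nu$ must satisfy this at the equator and at a pole. The triangle inequality gives $\Omega\le2\delta+O(\Omega^2)$.

### 7.2. The Modified Error

In (12), take $\alpha=0$. Let $\beta$ be smooth, equal to $0$ for $\theta\le\pi/2-\Omega$ and to $\pi$ for $\theta\ge\pi/2+\Omega$. North of this band, $U=\exp(\theta\,e_\lambda\times)$. South of it, $U=-\exp((\theta-\pi)e_\lambda\times)$. Thus $U$ is smooth on the whole sphere.

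Let $M_0$ be the resulting transformation (10), and put $L'=M_0LM_0^T$. We decompose $L'$ into the channels of $A(e_3)$. Its attitude block is $e_3\times$ and is uncoupled from the others. Its vertical block is zero, and its horizontal block acts on the complex coordinates as
$$
H(n)=n_3U^*(n\times)U .
$$
Outside the band, $U$ is real orthogonal and its determinant is the sign of $n_3$. Hence $H(n)=|n_3|(e_3\times)$ there. Inside the band, $\|H(n)\|\le\Omega$. In both cases
$$
\|H(n)-\tfrac12(e_3\times)\|\le\tfrac12+\Omega. \tag{26}
$$

The remaining part $L'_{\rm off}$ couples the horizontal and vertical channels. These channels of $A(e_3)$ have disjoint spectra, so the Sylvester equation $[X(n),A(e_3)]=L'_{\rm off}(n)$ has a unique solution supported on the two coupling blocks. The solution is a fixed linear function of $L'_{\rm off}$, so it is smooth and $\|X\|=O(1)$. Set
$$
M=(I+\Omega X)M_0,\qquad
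F_0=A(e_3)-\Omega\operatorname{diag}\big(e_3\times,\tfrac12e_3\times,\tfrac12e_3\times\big).
$$
On $\mathcal P$ we have $\dot M=0$, so
$$
F=A(e_3)-\Omega(L'-L'_{\rm off})+O(\Omega^2).
$$
The matrix $M$ is within $O(\Omega)$ of an orthogonal matrix. By (26), $\delta\le\Omega/2+O(\Omega^2)$.

**Theorem 4.** *As $\Omega\to0$, the infimum of the defect on $\mathcal P$, over all error definitions and constant model matrices, is $\Omega/2+O(\Omega^2)$.*

**Remark 8.** Since $\mathcal P\subset\mathcal G(V)\subset\mathcal I(\Omega+V)$, Theorems 2–4 place the optimal defect for ground speeds up to $V$ between $(1-o(1))\max(V,\Omega/2)$ and $\sqrt2(\Omega+V)$, as $\Omega+V\to0$. Its order is the Earth rate plus the horizontal transport rate.

## 8. Conclusions

On a spherical Earth, the constant $SE_2(3)$ error model cannot be made accurate worldwide by a change of frame or auxiliary velocity. Every such error is separated and keeps a defect comparable to the Schuler frequency. Mixing position and velocity through the Schuler phase removes the obstruction and reduces the defect to the order of the Earth rate plus the horizontal transport rate. No memoryless error does better in order. The leading constant is determined for the channel defect, for axisymmetric errors and for parked vehicles.

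Two questions remain open. Without axial symmetry, the leading constant for the full operator norm on $\mathcal I(V)$ is only shown to lie between $1$ and $\sqrt2$. For model matrices that depend on the specific force, Remark 1 treats the left $SE_2(3)$ error, but no bound over all error definitions is proved here.
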